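# Limits on the Gain from Tuning Many Quadratic Penalties, with Exact Rates for Total Variation Classes

Claude

*Autonomous unpublished manuscript*

## Intro

We study least squares with $J$ quadratic penalties,

$$\hat g(\cdot|\boldsymbol\lambda)=\arg\min_{g\in\mathcal G}\ \|y-g\|_T^2+\sum_{j=1}^J\lambda_jP_j(g),\qquad \boldsymbol\lambda\in\Lambda=[\lambda_{min},\lambda_{max}]^J,\tag{1}$$

when $\boldsymbol\lambda$ is chosen from the data. The design is fixed, the noise is Gaussian, and error is measured at the $n$ training covariates. Write $\kappa=\lambda_{max}/\lambda_{min}$.

The note [1] bounds how fast penalized fits can move with $\boldsymbol\lambda$. Feng and Simon [2] use such smoothness to show that tuning costs about $J\log n/n$, and they recommend models with many penalty parameters. To act on this advice, one also needs to know how much $J$ parameters can gain.

We show that the same smoothness limits the gain. Let $\mathcal F$ be any compact, convex, symmetric class, and let $R_{lin}$ denote the minimax risk of fixed linear smoothers. For all quadratic penalties and every tuning rule,

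$$\sup_{g^*\in\mathcal F}E\|\hat g(\cdot|\hat{\boldsymbol\lambda})-g^*\|_T^2\ \ge\ c\,R_{lin}\big(\mathcal F/\sqrt k\big),\tag{2}$$

where $k\asymp J\log n$ if $\kappa$ and the signal-to-noise ratio are at most polynomial in $n$. So tuning is worth no more than shrinking the class by $\sqrt k$.

For functions whose $(r-1)$st derivative has bounded variation, we find the exact order. With equally spaced covariates, $J\ge2$, $\kappa\ge n^2$ and $n$ large, the best worst-case risk of (1), over all quadratic penalties and all tuning rules, is of order

$$n^{-\frac{2r}{2r+1}}+n^{-\frac{2r-1}{2r}}\,(J\log\log\kappa)^{-\frac1{2r}}.\tag{3}$$

This joins the linear rate $n^{-(2r-1)/(2r)}$ to the minimax rate $n^{-2r/(2r+1)}$. For polynomial $\kappa$, it takes order $n^{1/(2r+1)}/\log\log n$ quadratic penalties to reach the rate that one total variation penalty attains [9].

**Earlier work.** The results in [2, 3, 4] bound the cost of tuning. Lower bounds for linear methods are known for inhomogeneous smoothness [5], additive models [6], and comparisons of kernel and Gaussian process methods with neural networks [7, 8]. They require a smoother fixed before the responses are seen, so they do not cover tuned methods.

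Splines with a varying penalty parameter are studied in [10, 11]. Local bandwidth selection [12] and selection from exponentially many subspaces [13] are known routes to spatial adaptivity. We know of no earlier determination of how the attainable risk depends on $J$.

The closest mathematical relatives of (2) are in approximation theory. Temlyakov [14] introduced widths for finite libraries of subspaces and bounded them for particular smoothness classes. Li and Siegel [15] compare widths with the entropy of convex hulls by a volume argument. Our Section 4 uses Maurey's sampling argument after a linear approximation, an idea due to Makovoz [16].

## Document Outline

1. Section 1 proves (2) for any smoothly parameterized family of linear smoothers.
2. Section 2 gives a sharper bound for symmetric shrinkage smoothers and classes containing an $\ell_q$ ball. It also covers data-dependent averages of fits.
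3. Section 3 proves (3).
4. Section 4 gives an upper bound that complements (2) for the convex hull of any finite dictionary.

Examples and four lemmas follow. Our upper bounds minimize a validation loss over explicit finite sets of parameters, using a second response at each training covariate. We make no claim that this search is computationally efficient.

**Notation.** We identify a function with its values at $x_1,\dots,x_n$. Put $\langle g,h\rangle=n^{-1}\sum_ig(x_i)h(x_i)$, and write $\|\cdot\|$ for the corresponding norm $\|\cdot\|_T$. The training and validation responses are

$$y=g^*+\epsilon,\qquad y'=g^*+\epsilon',$$

with independent $N(0,\sigma^2)$ errors. Put $\tau^2=\sigma^2/n$. Then $\epsilon=\tau z$, where $z$ is standard Gaussian for $\langle\cdot,\cdot\rangle$. Estimators and tuning rules are arbitrary measurable functions of $(y,y')$. Constants $c,C$ are absolute unless stated otherwise.

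In (1), $\mathcal G$ is any vector space with a linear map to fitted values, and each $P_j$ is a nonnegative quadratic form on $\mathcal G$. Additive models and multiple penalties on one function are both included. By Lemma 1, the fitted values are $S_{\boldsymbol\lambda}y$ for a matrix $S_{\boldsymbol\lambda}$.

For $A\ge e$, call a family $\mathcal S$ of $n\times n$ matrices **$(J,A)$-smooth** if, for each $\eta\in(0,1]$, it contains an $\eta$-net in operator norm with at most $(A/\eta)^J$ members. Lemma 1 shows that (1) always gives such a family, with $A=e+\log\kappa$.

## 1 Convex Classes

Let $\mathcal F$ be compact and convex with $\mathcal F=-\mathcal F$, and let $D=\max_{g\in\mathcal F}\|g\|$. Define

$$R_{lin}(\mathcal F)=\inf_S\sup_{g^*\in\mathcal F}E\|Sy-g^*\|^2,\qquad d_m=\min_{\dim E\le m}\ \max_{g\in\mathcal F}\operatorname{dist}(g,E),$$

where $S$ ranges over fixed matrices and $E$ over linear subspaces. For $k\ge1$, put

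$$\rho_k=\min_{m\ge0}\left\{\frac{d_m^2}{k}+m\tau^2\right\}.$$

Projections are linear smoothers, so $\rho_k\ge R_{lin}(\mathcal F/\sqrt k)\ge R_{lin}(\mathcal F)/k$.

**Theorem 1.** Let $\mathcal S$ be $(J,A)$-smooth, and let

$$k=\big\lceil CJ\log\big(An(1+D/\sigma)\big)\big\rceil$$

for a sufficiently large absolute constant $C$. Every data-dependent choice $\hat S\in\mathcal S$ satisfies

$$\sup_{g^*\in\mathcal F}E\|\hat Sy-g^*\|^2\ \ge\ c\rho_k\ \ge\ c\,R_{lin}(\mathcal F/\sqrt k).$$

**Proof**

Write $\rho=\rho_k$, and assume $\rho>0$. We construct a random signal that each fixed smoother recovers with probability exponentially small in $k$.

**1. Choose a system of maximal volume.**

Let $M=\lfloor\rho/(2\tau^2)\rfloor+1$ and $\delta=d_{M-1}$. By the definition of $\rho$,

$$M\tau^2\ge\rho/2,\qquad\delta^2\ge k\rho/2.\tag{4}$$

Choose $f_1,\dots,f_M\in\mathcal F$ to maximize the volume of the parallelepiped they generate. This volume is positive because $\delta>0$. Replacing one $f_i$ cannot increase it, so each $f_i$ is at distance at least $\delta$ from the span of the others.

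Let $U$ be the span of all $M$ functions, and let $\Pi$ project onto $U$. The dual basis $f_1^\circ,\dots,f_M^\circ$ of $U$ satisfies $\|f_i^\circ\|\le1/\delta$.

If $M<16k$, apply Lemma 2 to the vectors $f_i/M$. Every estimator then has worst-case risk at least $\min(M\tau^2,\delta^2/M)/12\ge\rho/384$. We may therefore assume $M\ge16k$.

**2. Show that a small subspace is close to few of the $f_i$.**

For a subspace $E$, let $I=\{i:\operatorname{dist}(f_i,E)<\delta/2\}$, and let $r_i$ be the component of $f_i$ orthogonal to $E$. The matrix $(\langle f_i^\circ,r_l\rangle)_{i,l\in I}$ differs from the identity by a matrix of rank at most $\dim E$. Its nuclear norm is thus at least $|I|-\dim E$. The same norm is at most

$$\Big(\sum_{i\in I}\|f_i^\circ\|^2\Big)^{1/2}\Big(\sum_{i\in I}\|r_i\|^2\Big)^{1/2}\le|I|/2.$$

Hence

$$|I|\le2\dim E.\tag{5}$$

**3. Draw the signal.**

Independently, draw $i_1,\dots,i_k$ uniformly from $\{1,\dots,M\}$ and $a_1,\dots,a_k$ uniformly from $[-1,1]$. Set

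$$g^*=\frac1k\sum_{l=1}^ka_lf_{i_l}\ \in\ \mathcal F\cap U.$$

We claim that for every fixed vector $v$ and subspace $E$ with $\dim E\le M/16$,

$$\Pr\big(\operatorname{dist}(g^*-v,E)\le\sqrt\rho/30\big)\le2e^{-k/8}.\tag{6}$$

Let $E_l=E+\operatorname{span}(f_{i_1},\dots,f_{i_{l-1}})$, which has dimension at most $M/8$. Call $l$ good if $\operatorname{dist}(f_{i_l},E_l)\ge\delta/2$. By (5), this has probability at least $3/4$ given the earlier indices. By Hoeffding's inequality, there are at least $s=\lceil k/2\rceil$ good indices, except with probability $e^{-k/8}$.

Condition on such a sequence of indices. Keep $s$ good values of $l$, and condition also on the remaining coefficients $a_l$. For each kept $l$, let $u_l$ be the normalized component of $f_{i_l}$ orthogonal to $E_l$. The $u_l$ are orthonormal and orthogonal to $E$.

The vector $(\langle u_l,g^*-v\rangle)_l\in\mathbb R^s$ has length at most $\operatorname{dist}(g^*-v,E)$. It is an affine function of the kept coefficients, with a triangular matrix whose diagonal entries are at least $\delta/(2k)$. Its density is therefore at most $(k/\delta)^s$.

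A ball of radius $t$ in $\mathbb R^s$ has volume at most $(2\pi e/s)^{s/2}t^s$. By (4), its probability is at most $(\sqrt{8\pi e}\,t/\sqrt\rho)^s$. At $t=\sqrt\rho/30$ this is at most $e^{-s}$, which proves (6).

**4. Bound the error of one smoother.**

We next show that every fixed matrix $S$ satisfies

$$\Pr\big(\|Sy-g^*\|\le\sqrt\rho/60\big)\le2e^{-k/8}.\tag{7}$$

Put $B=\Pi S$, so that $\|Sy-g^*\|\ge\|By-g^*\|$. Let $s$ now be the number of singular values of $B$ that exceed $1/2$.

*Case 1: $s>M/16$.* Condition on $g^*$ and project $By-g^*$ onto the corresponding left singular vectors. The coordinates are independent Gaussians with standard deviations at least $\tau/2$. The volume bound above and (4) give

$$\Pr(\|By-g^*\|\le t)\le\left(\frac{2\sqrt e\,t}{\tau\sqrt s}\right)^s\le\left(\frac{8\sqrt{2e}\,t}{\sqrt\rho}\right)^s.$$

At $t=\sqrt\rho/60$ this is at most $e^{-s}\le e^{-k}$.

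*Case 2: $s\le M/16$.* The singular value decomposition gives $B=B_1+B_2$, where $B_1$ has rank $s$, $\|B_2\|_{op}\le1/2$, and both ranges lie in $U$. The restriction $G$ of $I-B_2$ to $U$ maps $U$ onto itself and satisfies $\|Gu\|\ge\|u\|/2$. Moreover,

$$g^*-By=G\big(g^*-G^{-1}B_1g^*-G^{-1}B\epsilon\big).$$

Hence $\|By-g^*\|\ge\frac12\operatorname{dist}(g^*-v,E)$, where $v=G^{-1}B\epsilon$ and $E=G^{-1}\operatorname{range}(B_1)$. Conditioning on $\epsilon$ and applying (6) proves (7).

**5. Apply smoothness.**

By Markov's inequality, $\|y\|\le D+2\sigma$ with probability at least $3/4$. Take an $\eta$-net of $\mathcal S$ with

$$\eta=\frac{\tau}{120(D+2\sigma)}.$$

Our choice of $k$ makes $2(A/\eta)^Je^{-k/8}\le1/4$. Also $\rho\ge\tau^2$, because $M\ge16$. A union bound in (7) now shows that, with probability at least $1/2$,

$$\inf_{S\in\mathcal S}\|Sy-g^*\|\ge\frac{\sqrt\rho}{60}-\eta\|y\|\ge\frac{\sqrt\rho}{120}.$$

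The worst-case risk is at least the risk averaged over our random $g^*$. $\blacksquare$

## 2 Averages of Fits

Stacking and hierarchical Bayes methods average over $\boldsymbol\lambda$ with data-dependent weights. The next bound covers such averages. It also removes $n$ from the logarithm, which is needed for (3).

**Theorem 2.** Let $\mathcal S$ be a $(J,A)$-smooth family of symmetric matrices with eigenvalues in $[0,1]$, and put $H=J\log A$. Let $1\le q\le2$, and suppose that for some orthonormal $e_1,\dots,e_{M_0}$,

$$\mathcal F\supseteq\Big\{\sum_{i=1}^{M_0}\beta_ie_i:\ \|\beta\|_q\le\delta\Big\}.$$

Every estimator $\hat g$ that lies in the closed convex hull of $\{Sy:S\in\mathcal S\}$ satisfies

$$\sup_{g^*\in\mathcal F}E\|\hat g-g^*\|^2\ge c\min\big\{\delta^2H^{1-2/q},\ M_0\tau^2\big\}.$$

**Proof**

Call the minimum $\rho$. We find one linear functional that separates $g^*$ from all the fits at once.

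**1. Draw the signal.**

Let $C_1=2000$, $k=C_1H$, and $M=\lfloor\rho/(4C_1\tau^2)\rfloor<M_0$. Let $C_2\ge2C_1$ be an absolute constant, to be fixed in Step 4.

If $M<C_2H$, apply Lemma 2 to the vectors $\delta(M+1)^{-1/q}e_i$, $i\le M+1$. It bounds the worst-case risk below by

$$\tfrac1{12}\min\{(M+1)\tau^2,\ \delta^2(M+1)^{1-2/q}\}\ge c\rho.$$

So assume $M\ge C_2H$. Then $M\tau^2\ge\rho/(8C_1)$ and $\theta^2:=k/M\le1/2$.

Let $\xi=\sum_{i\le M}\xi_ie_i$. The $\xi_i$ are independent, equal to $1$ and $-1$ with probability $\theta^2/2$ each, and zero otherwise. Set $g^*=b\xi$ with $b=\tau/\theta$. If $\|\xi\|^2\le2k$, then $g^*\in\mathcal F$, because its squared $\ell_q$ norm is at most

$$b^2(2k)^{2/q}\le4M\tau^2k^{2/q-1}\le\delta^2C_1^{2/q-2}\le\delta^2.$$

**2. Define the separating functional.**

Let $\Pi$ project onto the span of $e_1,\dots,e_M$. Put $\zeta=\theta\Pi z$, $z^\perp=z-\Pi z$, and $w=\xi-4\zeta$. Then $\xi,\zeta,z^\perp$ are independent, $E\|\xi\|^2=E\|\zeta\|^2=k$, and $y/b=\xi+\zeta+\theta z^\perp$. Expanding gives

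$$\frac{\langle w,Sy-g^*\rangle}{b}=-\|\xi\|^2+\Psi(S)+\Phi(S),\tag{8}$$

where

$$\Psi(S)=\langle\xi,S\xi\rangle-4\langle\zeta,S\zeta\rangle,\qquad\Phi(S)=4\langle\xi,\zeta\rangle-3\langle S\xi,\zeta\rangle+\theta\langle Sw,z^\perp\rangle.$$

**3. Bound $\Psi$.**

Fix $S$, and let $B=(\langle e_i,Se_l\rangle)_{i,l\le M}$. Condition on the support $I$ of $\xi$, and let $B_I$ be the corresponding principal submatrix. For an independent standard Gaussian $\gamma\in\mathbb R^I$, the inequality $\cosh t\le e^{t^2/2}$ gives

$$E\,e^{\langle\xi,S\xi\rangle/4}=E\,e^{\xi_I^\top B_I^{1/2}\gamma/\sqrt2}\le E\,e^{\gamma^\top B_I\gamma/4}=\det(\mathrm{Id}-B_I/2)^{-1/2}\le2^{\operatorname{tr}B_I/2}.$$

The last step uses $1-t/2\ge2^{-t}$ on $[0,1]$. Now average over $I$, using $2^{t/2}\le1+t/2$ on $[0,1]$:

$$E\,e^{\langle\xi,S\xi\rangle/4}\le\prod_{i\le M}(1+\theta^2B_{ii}/2)\le e^{\theta^2\operatorname{tr}B/2}.$$

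Since $2\theta^2\le1$, we also have

$$E\,e^{-\langle\zeta,S\zeta\rangle}=\det(\mathrm{Id}+2\theta^2B)^{-1/2}\le e^{-\theta^2\operatorname{tr}B/2}.$$

The traces cancel, so $Ee^{\Psi(S)/4}\le1$ for every $S\in\mathcal S$.

Take a net with $\eta=1/300$. Passing to the net changes $\Psi$ by at most $\eta(\|\xi\|^2+4\|\zeta\|^2)$. By Jensen's inequality and $J\le H$,

$$E\sup_S\Psi(S)_+\le4\log\big(1+(300A)^J\big)+5\eta k\le32H+k/60\le k/30.$$

**4. Bound $\Phi$.**

Dudley's inequality [17, Section 8.1] states that $E\sup_{t\in\mathcal T}\langle t,z\rangle\le C\int_0^\infty\sqrt{\log N(\mathcal T,s)}\,ds$, where $N(\mathcal T,s)$ is the covering number at radius $s$.

For fixed $v$, the set $\{Sv:S\in\mathcal S\}$ lies in the ball of radius $\|v\|$. It is covered by $(A/\eta)^J$ balls of radius $\eta\|v\|$. Hence

$$E\sup_S|\langle Sv,z\rangle|\le C\|v\|\sqrt H,$$

and the same holds with $\Pi z$ or $z^\perp$ in place of $z$. Applying this conditionally to the terms of $\Phi$ gives

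$$E\sup_S|\Phi(S)|\le C\theta\sqrt{kH}\le Ck/\sqrt{C_2}.$$

Choose $C_2$ so that this is at most $k/60$.

**5. Combine the bounds.**

By the Markov and Chebyshev inequalities, the events

$$\sup_S\{\Psi(S)+\Phi(S)\}\le k/4,\qquad\|\zeta\|^2\le4k,\qquad k/2\le\|\xi\|^2\le2k$$

fail with probabilities at most $1/5$, $1/4$ and $4/k$. So they hold together with probability at least $1/2$.

On this event $g^*\in\mathcal F$ and $\|w\|\le10\sqrt k$. By (8), $\langle w,Sy-g^*\rangle\le-bk/4$ for all $S$, and the same inequality holds on the closed convex hull. Cauchy–Schwarz gives

$$\|\hat g-g^*\|^2\ge\frac{b^2k}{1600}=\frac{M\tau^2}{1600}\ge c\rho.$$

Averaging over the draws of $g^*$ that lie in $\mathcal F$ completes the proof. $\blacksquare$

## 3 Total Variation Classes

Let $x_i=(i-1)/n$, let $r\ge1$ be an integer, and let $V>0$. The class $\mathcal F_r(V)$ consists of the functions

$$g^*(x)=p(x)+\frac1{(r-1)!}\int_{[0,x]}(x-t)^{r-1}\,d\mu(t),\qquad|\mu|([0,1))\le V,\tag{9}$$

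where $p$ is a polynomial of degree less than $r$ and $\mu$ is a signed measure. Their $(r-1)$st derivatives have total variation at most $V$. Define

$$R(n,J,\kappa)=\inf_{\mathcal G,\,P_1,\dots,P_J}\ \inf_{\hat{\boldsymbol\lambda}}\ \sup_{g^*\in\mathcal F_r(V)}E\|\hat g(\cdot|\hat{\boldsymbol\lambda})-g^*\|^2,$$

where the penalties are quadratic and $\hat{\boldsymbol\lambda}$ takes values in $\Lambda$.

**Theorem 3.** Let $n\ge n_0(r)$. The following hold with constants depending only on $r$, $V$ and $\sigma$.

(a) For $1\le J\le n^{1/(2r+1)}$, consider the smoothing spline with the local Sobolev penalties

$$P_j(g)=\int_{(j-1)/J}^{j/J}\big(g^{(r)}(x)\big)^2dx.$$

Validation over an explicit set of at most $4^J$ parameter vectors gives worst-case risk $O\big(n^{-(2r-1)/(2r)}J^{-1/(2r)}\big)$.

(b) For all $J\ge2$ and $\kappa\ge n^2$,

$$R(n,J,\kappa)\asymp n^{-\frac{2r}{2r+1}}+n^{-\frac{2r-1}{2r}}(J\log\log\kappa)^{-\frac1{2r}}.$$

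The upper bound is attained by validation for a sum of smoothing splines. The lower bound also holds for $J=1$, and for data-dependent averages of fits.

Neither procedure uses $V$ or $\sigma$.

**Proof**

**1. Prove the lower bound.**

Fix a smooth $\phi$ supported in $(0,1)$ and positive on $[1/4,3/4]$, with $\int|\phi^{(r)}|=1$. For $M\le n/4$, put

$$f_i(x)=VM^{1-r}\phi(Mx-i),\qquad i=0,\dots,M-1.$$

These functions lie in $\mathcal F_r(V)$ and have disjoint supports. The middle half of each interval $[i/M,(i+1)/M]$ contains at least $n/(4M)$ covariates, so $\|f_i\|^2\gtrsim M^{1-2r}$. By convexity, the class contains an $M$-dimensional $\ell_1$ ball with squared radius $\delta^2\asymp M^{1-2r}$.

Apply Lemma 2 to the vectors $f_i/M$ with $M=\lceil n^{1/(2r+1)}\rceil$. This gives the first term of the lower bound.

Let $H=J\log(e+\log\kappa)\asymp J\log\log\kappa$. If $H>n^{1/(2r+1)}$, the first term dominates the second. Otherwise take $M=\lceil(n/H)^{1/(2r)}\rceil$. Lemma 1 and Theorem 2 with $q=1$ bound the risk below by a constant times

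$$\min\{M^{1-2r}/H,\ M/n\}\asymp n^{-(2r-1)/(2r)}H^{-1/(2r)}.$$

**2. Round the local variation.**

Let $\mathcal A_N$ be the set of vectors of $N$ positive integers with sum at most $2N$. It has $\binom{2N}N\le4^N$ members. If $V_1,\dots,V_N\ge0$ have sum at most $W$, then $a_j=\lfloor NV_j/W\rfloor+1$ satisfies

$$a\in\mathcal A_N,\qquad V_j\le a_jW/N\quad\text{for all }j.\tag{10}$$

**3. Prove (a).**

Put $m=(n/J)^{1/(2r)}\ge J$. The candidates are $\lambda_j=(ma_j)^{-2r}$ for $a\in\mathcal A_J$.

Given $g^*$, let $V_j$ be the mass of $|\mu|$ on the $j$th interval, and choose $a$ by (10) with $W=V$. In Lemma 4 the bandwidths are $h_j=1/(ma_j)\le1/J$. Since $a_j^{3-2r}\le a_j$,

$$\sum_jV_j^2h_j^{2r-1}\le\frac{V^2}{J^2m^{2r-1}}\sum_ja_j\le\frac{2V^2m}{n},\qquad\int_0^1\frac{dx}{h(x)}\le2m.$$

This candidate has risk $O(m/n)$. By Lemma 3, the validated fit has risk $O((m+J)/n)=O(m/n)$, which is (a).

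**4. Let two parameters control many intervals.**

For (b), put

$$u=\min\Big\{\big\lfloor\log_4(\tfrac12\log_4\kappa)\big\rfloor,\ \lfloor n^{1/(2r+1)}\rfloor\Big\},\qquad L=\min\Big\{\lfloor J/2\rfloor,\ \lfloor n^{1/(2r+1)}/u\rfloor\Big\}.$$

Both are at least one for large $n$. With $N=Lu$ and $m=(n/N)^{1/(2r)}$, we have

$$N\asymp\min\{J\log\log\kappa,\ n^{1/(2r+1)}\},\qquad m\ge N.$$

It suffices to attain risk $O(m/n)$.

Divide $[0,1)$ into $L$ equal intervals $I_s$, and divide each $I_s$ into $u$ equal blocks. List $\mathcal A_u$ as $a^1,\dots,a^K$, where $K\le4^u$. Regard $a^i$ as the step function equal to $a^i_j$ on the $j$th block of every $I_s$.

Fit the sum $g=g_1+\dots+g_K$ with the $2L$ penalties

$$P_s^{\pm}=\sum_{i=1}^K2^{\pm i}\int_{I_s}a^i(x)^{-2r}\big(g_i^{(r)}(x)\big)^2dx.$$

Set any remaining penalties to zero. For $b\in\mathcal A_L$ and $i_1,\dots,i_L\in\{1,\dots,K\}$, take the candidate

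$$\lambda_s^\pm=\tfrac12\,2^{\mp i_s}(mb_s)^{-2r}.$$

There are at most $4^LK^L\le4^{2N}$ candidates. The ratio of any two of these parameter values is at most $4^K(2L)^{2r}\le\sqrt\kappa\,n\le\kappa$ for large $n$. After a common rescaling of the penalties, all candidates lie in $\Lambda$.

On $I_s$, the weight on $(g_i^{(r)})^2$ is $c_{i-i_s}^{-1}(mb_sa^i)^{-2r}$, where $c_d=2/(2^d+2^{-d})$. Minimize pointwise over the ways of splitting $g^{(r)}$ among the components. The resulting penalty on $g$ is $\int h^{2r}(g^{(r)})^2$, where

$$h^{-2r}=\sum_ic_{i-i_s}(mb_sa^i)^{2r}\quad\text{on }I_s.$$

Since $c_0=1$ and $t\mapsto t^{1/(2r)}$ is subadditive,

$$mb_sa^{i_s}\ \le\ \frac1h\ \le\ mb_s\sum_ic_{i-i_s}^{1/(2r)}a^i\quad\text{on }I_s.\tag{11}$$

In particular $h\le1/N$. The numbers $c_d^{1/(2r)}$ are summable over $d\in\mathbb Z$, and $\int_{I_s}a^i\le2/L$. Hence $\int_0^11/h\le C_rm$.

**5. Bound the risk in (b).**

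Given $g^*$, use (10) to choose $b$ with $|\mu|(I_s)\le b_sV/L$. Use it again inside each $I_s$ to choose $i_s$ so that the $j$th block has mass $V_{sj}\le a_j^{i_s}b_sV/N$. By (11),

$$\sum_{s,j}V_{sj}^2h_{sj}^{2r-1}\le\frac{V^2}{N^2m^{2r-1}}\sum_{s,j}b_sa_j^{i_s}\le\frac{4V^2m}{n}.$$

Lemma 4 gives risk $O(m/n)$ for this candidate. Lemma 3 gives risk $O((m+N)/n)=O(m/n)$ after validation. $\blacksquare$

For polynomial $\kappa$, the ordinary spline in (a) is thus within a factor $(\log\log n)^{1/(2r)}$ of the best possible use of $J$ quadratic penalties. Also, any $J$ that permits the minimax rate makes $J\log n/n$ larger than that rate. So spatial adaptation lies just outside the range where this bound on the cost of tuning is negligible.

## 4 Convex Hulls of Dictionaries

Let $\mathcal F$ be the convex hull of $\pm\phi_1,\dots,\pm\phi_p$, where $p\ge2$ and $\|\phi_a\|\le D$. This is linear regression with an $\ell_1$ bound on the coefficients and an arbitrary design. Define $\rho_k$ as in Section 1.

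**Theorem 4.** Let $k\ge1$ be an integer, $J=2k\lceil\log_2p\rceil$, $\lambda_{min}\le\tau^2/p$, and $\lambda_{max}\ge pD^2$. There are $J$ quadratic penalties for which validation over $p^k$ points of $\Lambda$ gives

$$\sup_{g^*\in\mathcal F}E\|\hat g(\cdot|\hat{\boldsymbol\lambda})-g^*\|^2\le2\rho_k+20k\tau^2\log p.$$

Suppose that $p$, $\kappa$ and $D/\sigma$ are at most polynomial in $n$, and that $k\tau^2\le\rho_k$. Since $\rho_{k'}\ge(k/k')\rho_k$ for $k'\ge k$, Theorems 1 and 4 then agree within a factor $O(\log^2n)$.

**Proof**

**1. Define the penalties.**

Let $m$ attain $\rho_k$, and let $E$ attain $d_m$. Use the model

$$g=g_0+\sum_{l=1}^k\sum_{a=1}^p\beta_{la}\phi_a,\qquad g_0\in E.$$

Label the $p$ indices by distinct binary strings of length $\lceil\log_2p\rceil$. For each $l$, each position, and each digit, form one penalty: the sum of $\beta_{la}^2$ over the $a$ that have this digit in this position.

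For each $(a_1,\dots,a_k)$, define a candidate by giving weight $\lambda_{min}$ to the penalties containing some $\beta_{la_l}$, and weight $\lambda_{max}$ to the rest. Each selected coefficient has total weight at most $\tau^2$. Every other coefficient has total weight at least $\lambda_{max}$.

**2. Bound the bias.**

Draw $k$ independent elements of $\{\pm\phi_a\}$ with mean $g^*$, and let $\bar g$ be their average. Each element is within $d_m$ of $E$, so the expected value of $\operatorname{dist}^2(\bar g-g^*,E)$ is at most $d_m^2/k$.

Fix a draw that attains this bound, and take the corresponding candidate. The penalty of $\bar g$ is at most $\tau^2/k$. So the infimum in (12) below is at most $d_m^2/k+\tau^2$.

**3. Bound the variance.**

Let $E'=E+\operatorname{span}(\phi_{a_1},\dots,\phi_{a_k})$. For $v\perp E'$,

$$\langle v,S_{\boldsymbol\lambda}v\rangle=\sup_g\Big\{2\langle v,g\rangle-\|g\|^2-\sum_j\lambda_jP_j(g)\Big\}\le\frac k{\lambda_{max}}\sum_a\langle v,\phi_a\rangle^2.$$

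Sum over an orthonormal basis of $E'^\perp$, and use $S_{\boldsymbol\lambda}\preceq I$ on $E'$. This gives

$$\operatorname{tr}S_{\boldsymbol\lambda}^2\le\operatorname{tr}S_{\boldsymbol\lambda}\le m+k+kpD^2/\lambda_{max}\le m+2k.$$

By (12), the candidate has risk at most $\rho_k+3k\tau^2$. Lemma 3 completes the proof. $\blacksquare$

## 5 Examples

**Tuned kernels and Gaussian processes.** Let $K_\theta$, $\theta\in[0,1]^J$, be positive semidefinite matrices. Suppose $K_\theta/\sigma^2$ is Lipschitz from the maximum norm to the operator norm, with a constant polynomial in $n$. The smoothers $K_\theta(K_\theta+\sigma^2I)^{-1}$ have the same Lipschitz bound. So Theorems 1 and 2 apply, with $H=O(J\log n)$, however $\theta$ is selected. Theorem 2 also applies to the posterior mean under any prior on $\theta$.

**Besov and Barron classes.** Let $e_1,\dots,e_n$ be orthonormal, and fix $\sigma>0$, $\alpha\ge0$ and $1\le q\le2$. Consider

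$$\mathcal F=\Big\{\sum_i\beta_ie_i:\ \sum_i(i^\alpha|\beta_i|)^q\le1\Big\}.$$

For $H\le n$, Theorem 2 with $\delta=M_0^{-\alpha}$ and the best $M_0$ gives a lower bound of order

$$n^{-1}\big(nH^{1-2/q}\big)^{1/(1+2\alpha)}.$$

- The choice $\alpha=s+1/2-1/q$ gives a Besov body of smoothness $s$. For every $q<2$, the rate $n^{-2s/(2s+1)}$ requires $H\gtrsim n^{1/(2s+1)}$.
- The choice $q=1$, $\alpha=1/d$ gives the Fourier-series analogue of Barron's class [20] in dimension $d$. The lower bound is $n^{-2/(d+2)}H^{-d/(d+2)}$, whereas soft thresholding attains $O(\sqrt{\log n/n})$. For $d\ge3$, closing this gap requires $H$ to grow polynomially in $n$.

**Powers of quadratic penalties.** Let $\dim\mathcal G=p<\infty$, and replace each $P_j$ in (1) by $P_j^{v_j/2}$ with $v_j\ge1$. The group lasso is one example. Restrict to the subspace on which all penalties that vanish at a solution $\hat g$ are zero. There, $\hat g$ satisfies the gradient conditions of (1) with parameters $\lambda_j(v_j/2)P_j(\hat g)^{v_j/2-1}$ for the other penalties. Its fitted values are therefore a limit of quadratic fits, as the parameters of the vanishing penalties tend to infinity. By Lemma 1(b), Theorem 2 applies with $H=O(J\log(pn))$.

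**Convexity is needed in Theorem 1.** For the nonconvex class $\{\pm\sigma e_1,\dots,\pm\sigma e_n\}$, averaging over the class gives $R_{lin}\ge\sigma^2/2$. The construction in Section 4, with $k=1$ and $E=\{0\}$, attains risk $O(\sigma^2\log n/n)$ using $O(\log n)$ parameters.

## 6 Appendix

### Lemma 1: Smoothness of quadratic fits

The fitted values in (1) are $S_{\boldsymbol\lambda}y$, where $S_{\boldsymbol\lambda}$ is symmetric with eigenvalues in $[0,1]$, and

$$E\|S_{\boldsymbol\lambda}y-g^*\|^2\le\inf_{g\in\mathcal G}\Big\{\|g^*-g\|^2+\sum_j\lambda_jP_j(g)\Big\}+\tau^2\operatorname{tr}S_{\boldsymbol\lambda}^2.\tag{12}$$

(a) We have

$$\|S_{\boldsymbol\lambda^{(2)}}-S_{\boldsymbol\lambda^{(1)}}\|_{op}\le\tfrac14\max_j\big|\log\big(\lambda_j^{(2)}/\lambda_j^{(1)}\big)\big|.$$

Consequently $\{S_{\boldsymbol\lambda}:\boldsymbol\lambda\in\Lambda\}$ is $(J,e+\log\kappa)$-smooth.

(b) If $\dim\mathcal G=p$ with $1\le p<\infty$, then $\{S_{\boldsymbol\lambda}:\boldsymbol\lambda\in(0,\infty)^J\}$ is $(J,66pn^3)$-smooth.

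**Proof**

Let $W$ be the subspace of attainable fitted values. For $v\in W$, take the infimum of $\sum_j\lambda_jP_j(g)$ over the $g$ with fitted values $v$. A quotient of a Hilbert seminorm is a Hilbert seminorm, so this infimum equals $\langle v,\Omega_{\boldsymbol\lambda}v\rangle$ for some $\Omega_{\boldsymbol\lambda}\succeq0$.

Thus $S_{\boldsymbol\lambda}=(I+\Omega_{\boldsymbol\lambda})^{-1}$ on $W$, and $S_{\boldsymbol\lambda}=0$ on $W^\perp$. This also defines the fit when the minimum in (1) is not attained. The squared bias is at most the minimal criterion for the response $g^*$, which gives (12).

For (a), let $t$ be the maximum in the statement, and put $\Omega=\Omega_{\boldsymbol\lambda^{(1)}}$. Then $e^{-t}\Omega\preceq\Omega_{\boldsymbol\lambda^{(2)}}\preceq e^t\Omega$. Hence, on $W$,

$$(I+e^t\Omega)^{-1}\preceq S_{\boldsymbol\lambda^{(2)}}\preceq(I+e^{-t}\Omega)^{-1}.$$

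For $\omega\ge0$, the function $t\mapsto(1+e^t\omega)^{-1}$ is $1/4$-Lipschitz, which proves the inequality. A logarithmic grid with at most $1+(\log\kappa)/(8\eta)$ points per coordinate gives the net.

For (b), factor out the common null space of the fitted values and all the penalties. By Cramer's rule, each entry of $S_{\boldsymbol\lambda}$ is a ratio of polynomials of degree at most $p$, with positive denominator. Compare every entry with the multiples of $\eta/n$ in $[-1,1]$. These comparisons are the signs of at most $3n^3/\eta$ polynomials. Two matrices with the same signs are within $\eta$ in operator norm.

By Warren's bound, in the form given in [18], $m\ge J$ polynomials of degree at most $p$ in $J$ variables have at most $(8epm/J)^J$ sign patterns, counting zero as a sign. After repeating polynomials if there are fewer than $J$, we get at most $(66pn^3/\eta)^J$ patterns. $\blacksquare$

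### Lemma 2: Estimation on a parallelepiped

Suppose that $\mathcal F\supseteq\{\sum_{i\le M}a_iv_i:|a_i|\le1\}$, and that each $v_i$ is at distance at least $\ell>0$ from the span of the others. Every estimator has worst-case risk at least $M\min(\tau^2,\ell^2)/12$.

**Proof**

The Gram matrix $\Gamma$ of the $v_i$ satisfies $\operatorname{tr}\Gamma^{-1}\le M/\ell^2$. Give the $a_i$ independent priors with density $\cos^2(\pi a/2)$ on $[-1,1]$. The prior information is $\pi^2I$, and the information in $(y,y')$ is $2\Gamma/\tau^2$.

The van Trees inequality [19] bounds the mean squared error matrix of any estimator of $a$ below by the inverse of the sum of these two matrices. After projecting $\hat g$ onto the span of the $v_i$, we find that the Bayes risk is at least

$$\operatorname{tr}\big(2I/\tau^2+\pi^2\Gamma^{-1}\big)^{-1}\ge\frac{M^2}{2M/\tau^2+\pi^2M/\ell^2}\ge\frac M{12}\min(\tau^2,\ell^2).\qquad\blacksquare$$

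### Lemma 3: Validation over a finite set

If $\hat{\boldsymbol\lambda}$ minimizes $\|y'-S_{\boldsymbol\lambda}y\|$ over a finite set $\Lambda_0$, then

$$E\|S_{\hat{\boldsymbol\lambda}}y-g^*\|^2\le2\min_{\boldsymbol\lambda\in\Lambda_0}E\|S_{\boldsymbol\lambda}y-g^*\|^2+8\tau^2\log|\Lambda_0|.$$

**Proof**

This is the standard argument. Put $\Delta_{\boldsymbol\lambda}=S_{\boldsymbol\lambda}y-g^*$. For each $\boldsymbol\lambda\in\Lambda_0$, the basic inequality gives

$$\tfrac12\|\Delta_{\hat{\boldsymbol\lambda}}\|^2\le\|\Delta_{\boldsymbol\lambda}\|^2-2\langle\epsilon',\Delta_{\boldsymbol\lambda}\rangle+\max_{\boldsymbol\nu\in\Lambda_0}\Big\{2\langle\epsilon',\Delta_{\boldsymbol\nu}\rangle-\tfrac12\|\Delta_{\boldsymbol\nu}\|^2\Big\}.$$

Given $y$, each variable $X$ in the maximum satisfies $Ee^{X/(4\tau^2)}=1$. So the maximum has mean at most $4\tau^2\log|\Lambda_0|$. The middle term has mean zero. $\blacksquare$

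### Lemma 4: Risk of a spline with varying bandwidth

Use the design of Section 3, and let $g^*$ have the form (9). Divide $[0,1)$ into $N$ equal half-open blocks, and let $V_j$ be the mass of $|\mu|$ on block $j$. Let $h(x)=h_j\in(0,1/N]$ on that block. The fit with penalty $\int h^{2r}(g^{(r)})^2$ satisfies

$$E\|\hat g-g^*\|^2\le C_r\Big(\sum_jV_j^2h_j^{2r-1}+\frac{V^2}n+\tau^2\int_0^1\frac{dx}{h(x)}\Big).$$

**Proof**

Cut block $j$ into $\lceil1/(Nh_j)\rceil$ equal half-open cells $Q$. Their lengths lie in $[h_j/2,h_j]$. The total number of cells is $N'\le2\int1/h$.

**1. Bound the bias.**

On each cell $Q$, let $\psi$ be the polynomial of degree less than $r$ whose moments of orders $0,\dots,r-1$ on $Q$ equal those of $\mu|_Q$. Rescaling $Q$ to the unit interval shows that $|\psi|\le C_r|\mu|(Q)/|Q|$. Define $g$ by (9), with $\psi(t)\,dt$ in place of $d\mu(t)$.

For $x\in Q$, the cells to the left of $Q$ contribute equally to $g(x)$ and $g^*(x)$. The cells to the right contribute nothing. Hence $|g-g^*|\le C_r|\mu|(Q)|Q|^{r-1}$ on $Q$. Since $Q$ contains at most $n|Q|+1$ covariates,

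$$\|g-g^*\|^2+\int h^{2r}\psi^2\le C_r\sum_Q|\mu|(Q)^2\Big(|Q|^{2r-1}+\frac1n\Big)\le C_r\Big(\sum_jV_j^2h_j^{2r-1}+\frac{V^2}n\Big).$$

**2. Bound the variance.**

For $\ell\ge1$, cut each cell into $\ell$ equal pieces $Q'$. Let $E_\ell$ be the space of piecewise polynomials of degree less than $r$ on these pieces. Its dimension is at most $r\ell N'$.

A piece with at most one covariate can be fitted exactly. Any other piece contains at most $2n|Q'|$ covariates. On such a piece, the Taylor polynomial of any $g$ has squared error at most $|Q'|^{2r-1}\int_{Q'}(g^{(r)})^2$ at each point. Therefore

$$\operatorname{dist}^2(g,E_\ell)\le2\ell^{-2r}\int h^{2r}\big(g^{(r)}\big)^2.$$

It follows that $\langle v,\Omega v\rangle\ge\ell^{2r}\|v\|^2/2$ for $v\perp E_\ell$. By the min–max principle, at most $r\ell N'$ eigenvalues of $S=(I+\Omega)^{-1}$ exceed $2\ell^{-2r}$. Thus

$$\operatorname{tr}S^2\le rN'\Big(1+4\sum_{\ell\ge1}\ell^{-4r}\Big)\le6rN'.$$

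Substituting both bounds in (12) proves the lemma. $\blacksquare$
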